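# An Exact Nonexpansive Encoding of Minimal Dimension for Common Solutions of Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang treated the search for a common solution of a generalized equilibrium problem and a fixed point problem as a fixed point problem for one nonexpansive mapping. That mapping may have fixed points when no common solution exists. We study *exact encodings*: nonexpansive self-mappings of a fixed closed convex set, each value of which is obtained from finitely many evaluations of the data, and which have a fixed point precisely when a common solution exists. If the constraint set has finite dimension $d\ge1$, the least dimension of an exact encoding is $d+1$, even when arbitrary deterministic nonlinear and adaptive operations are allowed. If the constraint set is a whole nonzero Hilbert space, no exact encoding on finitely many copies of the space can be built from fixed linear combinations.

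## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$. Given $F:C\times C\to\mathbb R$ and $A:C\to\mathscr H$, the generalized equilibrium problem asks for $x^*\in C$ such that
$$F(x^*,y)+\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\operatorname{EP}(F;A)$. Given also $S:C\to C$, we are concerned with finding
$$x^*\in\Omega:=\operatorname{Fix}(S)\cap\operatorname{EP}(F;A),\tag{2}$$
where $F$ satisfies (A1)–(A4) below, $A$ is $\nu$-inverse strongly monotone, and $S$ is nonexpansive.

Let $S_\lambda$ be the resolvent of $F$, and put $T_\lambda=S_\lambda(I-\lambda A)$. Starting from $u,x_0\in C$, the algorithm of Takahashi and Takahashi [1] reads
$$y_n=\alpha_nu+(1-\alpha_n)T_{\lambda_n}x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n.\tag{3}$$
Zhang and Wang [2, Theorem 6] proved that $x_n\to P_\Omega u$ whenever $\Omega\ne\emptyset$ and
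$$\begin{gathered}0<a\le\lambda_n\le b<2\nu,\qquad0<\inf\beta_n\le\sup\beta_n<1,\\ \alpha_n\in[0,1],\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\end{gathered}\tag{4}$$
Their viewpoint is that (2) is a fixed point problem for the single nonexpansive mapping $ST_\lambda$.

The identity $\operatorname{Fix}(ST_\lambda)=\Omega$, however, presupposes that (2) is solvable. If $S$ is constant or $C$ is bounded, then $ST_\lambda$ has a fixed point even when $\Omega=\emptyset$ (see [3] for a study of such fixed points of compositions). Each half of (2), taken separately, is represented faithfully by $S$ or by $T_\lambda$. We therefore ask: *is problem (2) equivalent to a fixed point problem for one nonexpansive mapping computed from the data, with no assumption of solvability?* We call such a reformulation an exact encoding (Definition 6).

We show that the answer is yes after one real variable is added, and that this cost is unavoidable.

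(i) There is always an exact encoding on $C\times[0,\infty)$. If $1\le\dim C<\infty$, there is none of smaller dimension (Theorem 8).

(ii) If $C=\mathscr H\ne\{0\}$, no exact encoding on any $\mathscr H^m$ uses only fixed linear combinations and evaluations of the data (Theorem 11).

(iii) If $C=\mathscr H\neq\{0\}$, of finite or infinite dimension, no encoding on $\mathscr H$ with a bounded number of evaluations always has $\Omega$ as its fixed point set (Theorem 12).

The closest earlier work concerns zeros of a *sum* of $N$ monotone operators. Ryu [4] introduced fixed point encodings and the question of their minimal size, and treated $N=2,3$. Malitsky and Tam [5] showed that $N-1$ copies of the space are necessary and sufficient when each resolvent is used once. Morin, Banert, and Giselsson [6] allowed forward evaluations, and our exactness condition is modelled on theirs. These lower bounds do not require nonexpansiveness, but they assume that the evaluations are joined by fixed linear combinations. By (ii), that class contains no exact nonexpansive encoding of (2). The lower bound in (i) permits arbitrary, even discontinuous, operations and any finite number of adaptive evaluations. To our knowledge, the question has not been considered for common solution problems.

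Two ideas are borrowed. Sums of squared residuals have long been used to detect inconsistency in relaxation and level methods [7, 8], and our extra variable makes such a sum part of a nonexpansive mapping. Changing the data away from the evaluated points is the resisting oracle technique [9], which is also used in [4].

## 2. Preliminaries and Notations

*Notation 1.* $P_K$ is the metric projection onto $K$. Affine and convex hulls are denoted by $\operatorname{aff}$ and $\operatorname{conv}$, and $\dim K=\dim\operatorname{aff}K$. A subset of $\mathbb R^d$ is *null* if its Lebesgue outer measure is zero. Sets called nonnull need not be measurable.

A mapping is nonexpansive if it is $1$-Lipschitz. The mapping $A$ is $\nu$-inverse strongly monotone, where $\nu>0$, if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$. Equivalently, $I-2\nu A$ is nonexpansive. The bifunction is subject to the usual conditions, for all $x,y,z\in C$:

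(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $\lambda>0$ and $x\in\mathscr H$, the point $S_\lambda x$ is the unique $z\in C$ with $F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. If $F=0$, then $S_\lambda=P_C$.

**Lemma 1** (see [2, Lemma 5]). *Let $0<\lambda<2\nu$ and $\kappa_\lambda=(2\nu-\lambda)/(2\nu+\lambda)$. Then*

(i) $\operatorname{Fix}(T_\lambda)=\operatorname{EP}(F;A)$;

(ii) *$T_\lambda$ is $(2\nu+\lambda)/(4\nu)$-averaged; that is, for $x,y\in C$,*
$$\|T_\lambda x-T_\lambda y\|^2+\kappa_\lambda\|(I-T_\lambda)x-(I-T_\lambda)y\|^2\le\|x-y\|^2;\tag{5}$$

(iii) *$\|x-T_\lambda x\|\le2\|x-T_{\lambda'}x\|$ for $x\in C$ and $\lambda\le\lambda'<2\nu$.*

**Lemma 2** (Kirszbraun [10], Valentine [11]). *An $\ell$-Lipschitz mapping from a subset of a Hilbert space into a nonempty closed convex subset $K$ of that space extends to an $\ell$-Lipschitz mapping from the whole space into $K$.*

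The following facts are standard.

**Lemma 3.** *Let $X$ be a closed convex subset of a Hilbert space and $W:X\to X$ nonexpansive.*

(i) *Every level set of $I-W$, in particular $\operatorname{Fix}(W)$, is convex.*

(ii) *If $\operatorname{Fix}(W)$ contains $w^*+\mathbb R\eta$, then $\langle Ww-w,\eta\rangle=0$ for all $w\in X$.*

(iii) *Suppose that $\dim X<\infty$ and $\operatorname{Fix}(W)$ is a singleton. If nonexpansive mappings $W_n:X\to X$ converge to $W$ pointwise on a dense set, then $\operatorname{Fix}(W_n)\ne\emptyset$ for all large $n$.*

*Proof.* A level set of $I-W$ is the fixed point set of a translate of $W$, so (i) follows from strict convexity of the norm. For (ii), expand $\|Ww-w^*-s\eta\|^2\le\|w-w^*-s\eta\|^2$ and let $s\to\pm\infty$.

For (iii), assume $\operatorname{Fix}(W)=\{0\}$. The convergence is uniform on the compact convex set $\{w\in X:\|w\|\le1\}$. By Brouwer's theorem, this set contains a point $w_n$ with $w_n=W_nw_n/\max\{1,\|W_nw_n\|\}$. If $W_n$ has no fixed point, then $\|w_n\|=1$ and $W_nw_n=\theta_nw_n$ with $\theta_n>1$. If this happens infinitely often, a cluster point satisfies $\|w\|=1$ and $Ww=\theta w$ with $\theta\ge1$. Nonexpansiveness forces $\theta=1$, a contradiction. □

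The next lemma records the equality case in the classical proof of Lemma 2.

**Lemma 4.** *Let $K\subseteq\mathbb R^d$ be convex, $D\subset\mathbb R^d$ finite and nonempty, and $U:D\to\mathbb R^d$ nonexpansive. Suppose that $\|Ux-Uy\|<\|x-y\|$ for all distinct $x,y\in D$ that are not both in $K$. Then for each $z\notin D\cup K$ there is $v\in\operatorname{conv}U(D)$ with*
$$\|v-Ux\|<\|z-x\|,\quad\forall x\in D.\tag{6}$$

*Proof.* Let $v$ minimize $\max_{x\in D}\|v-Ux\|^2/\|z-x\|^2$, and let $\mu$ be the minimum. The optimality condition expresses $v$ as a convex combination $\sum_it_iUx_i$, where $t_i>0$ and the $x_i$ are distinct points attaining the maximum. Hence
$$\begin{aligned}\mu\sum_it_i\|z-x_i\|^2&=\sum_{i<j}t_it_j\|Ux_i-Ux_j\|^2\le\sum_{i<j}t_it_j\|x_i-x_j\|^2\\&=\sum_it_i\|z-x_i\|^2-\Big\|z-\sum_it_ix_i\Big\|^2.\end{aligned}\tag{7}$$
If $\mu\ge1$, then $z=\sum_it_ix_i$ and $U$ preserves all distances among the $x_i$. There are at least two of these points because $z\notin D$. Thus they all lie in $K$, and so does $z$, a contradiction. □

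**Lemma 5** (Xu [12]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, and $\limsup\delta_n\le0$. Then $s_n\to0$.*

We now make the question precise. The set $C$ and the number $\nu$ are fixed, while the data $(F,A,S)$ range over all triples allowed in (2). A *query* requests one value $Sx$, $Ax$, or $S_\lambda x$, with $x$ and $\lambda$ freely chosen in the respective domains.

**Definition 6.** Let $X$ be a nonempty closed convex subset of a Hilbert space, independent of the data. A *rule* on $X$ is a function that receives a point $w\in X$ and the list of answers obtained so far, and either names the next query or stops with an output $Ww\in X$. It must stop after finitely many queries for every $w$ and all data. The rule is an *exact encoding* if, for all data, $W$ is nonexpansive and
$$\operatorname{Fix}(W)\ne\emptyset\iff\Omega\ne\emptyset.\tag{8}$$

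A rule need not depend continuously or measurably on the answers, and its number of queries need not be bounded. No way of recovering a solution from a fixed point is prescribed. All our lower bounds use only $F=0$.

## 3. Encoding and Its Minimality

The construction comes first.

**Lemma 7.** *Let $0<\lambda<2\nu$. The mapping*
$$W_\lambda(x,t)=\Big(ST_\lambda x,\ \sqrt{t^2+\kappa_\lambda\|x-T_\lambda x\|^2}\Big)\tag{9}$$
*is nonexpansive on $C\times[0,\infty)$, and $\operatorname{Fix}(W_\lambda)=\Omega\times[0,\infty)$ whether or not $\Omega$ is empty.*

*Proof.* The second component of (9) is the norm of $(t,\sqrt{\kappa_\lambda}(I-T_\lambda)x)$ in $\mathbb R\times\mathscr H$. The triangle inequality therefore gives
$$\|W_\lambda(x,t)-W_\lambda(y,s)\|^2\le\|T_\lambda x-T_\lambda y\|^2+|t-s|^2+\kappa_\lambda\|(I-T_\lambda)x-(I-T_\lambda)y\|^2.$$
By (5), this is at most $\|x-y\|^2+|t-s|^2$. The second component equals $t$ exactly when $T_\lambda x=x$, and then the first equals $x$ exactly when $Sx=x$. □

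**Theorem 8.** *Formula (9) is an exact encoding that uses three queries. Conversely, every exact encoding satisfies $\dim X\ge d+1$ for each integer $d$ with $1\le d\le\dim C$. In particular, if $1\le\dim C<\infty$, the least dimension of an exact encoding is $\dim C+1$.*

The lower bound requires a reduction and two lemmas. Fix an exact encoding with $m=\dim X<\infty$, and regard $X$ as a subset of $\mathbb R^m$.

Choose a $d$-dimensional affine subspace $E$ such that $C$ contains a closed ball $\mathbb B$ of $E$. By a similarity, identify $E$ with $\mathbb R^d$ so that $\mathbb B$ has centre $0$ and radius $8\sqrt d$. Let $\mathcal N$ be the set of nonexpansive mappings $\mathbb R^d\to\mathbb B$. To $U,V\in\mathcal N$ associate the data
$$F=0,\qquad S=UP_E,\qquad A=\frac1{2\nu}(I-VP_E).\tag{10}$$
Testing (1) with $y=VP_Ex^*$ shows that $\Omega=\operatorname{Fix}(U)\cap\operatorname{Fix}(V)$. Each query can be answered from the pair $(Uz,Vz)$ at one point $z\in\mathbb R^d$, so we speak of querying $z$. Write $W_{U,V}$ for the resulting self-mapping of $X$.

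We next construct contractions whose value at any nonfixed point depends on only finitely many binary digits of the fixed point. For $p\in[0,1)^d$ put
$$c_j=c_j(p)=2^{-j}\lfloor2^jp\rfloor,\qquad r_j=8\sqrt d\,2^{-j},$$
where the integer part is taken coordinatewise. Let $B_j(p)$ be the open ball with centre $c_j$ and radius $r_j$. Define
$$\phi_j(x)=\min\Big\{1,\Big(4-\frac{4\|x-c_j\|}{r_j}\Big)_+\Big\},\qquad U_{p,n}x=\sum_{j=0}^{n-1}\phi_j(x)(c_{j+1}-c_j),\tag{11}$$
and let $U_p=\lim_nU_{p,n}$.

**Lemma 9.** *The mappings $U_{p,n}$ and $U_p$ are $1/4$-Lipschitz with values in $[0,1]^d$. Moreover,*

(a) *$U_{p,n}c_n=c_n$ and $U_pp=p$;*

(b) *$U_p=U_{p,n}$ outside $B_n(p)$, and these balls decrease to $\{p\}$;*

(c) *$U_{p,n}$ depends only on $n$ and $c_n(p)$.*

*Proof.* The vectors $c_{j+1}-c_j$ have nonnegative coordinates and sum to $p$. This gives convergence and the assertion about values. We have
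$$\|p-c_j\|\le r_j/8,\qquad\|c_{j+1}-c_j\|\le r_j/16.\tag{12}$$
Thus $B_{j+1}(p)$ lies within distance $9r_j/16$ of $c_j$, where $\phi_j=1$. This yields (a) and (b). Assertion (c) holds because $c_n$ determines $c_0,\dots,c_{n-1}$.

The $j$th summand in (11) is $1/4$-Lipschitz and is locally constant outside the shell $3r_j/4\le\|x-c_j\|\le r_j$. These closed shells are disjoint. Hence $U_{p,n}$ is locally, and therefore globally, $1/4$-Lipschitz. The bound passes to the limit $U_p$. □

Call a value at $z$ *tame* if it belongs to $\mathbb Q^d$, equals $z$, or equals $U_{p,n}z$ for some $p,n$. By Lemma 9, there are only countably many tame values at $z$, and $U_pz$ is always tame.

For $w\in X$, let $Q(w)$ consist of all points that can be queried during an evaluation at $w$ when all earlier answers are tame. Since the rule is deterministic, induction on the number of queries shows that $Q(w)$ is countable.

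**Lemma 10.** *For all but countably many $p\in[0,1)^d$, the mapping $W_{U_p,U_p}$ has more than one fixed point.*

*Proof.* Let $X_0$ be a countable dense subset of $X$, and take $p\notin\bigcup_{w\in X_0}Q(w)$. Choose $p_n\ne p$ with $c_n(p_n)=c_n(p)$. The contractions $U_p$ and $U_{p_n}$ have no common fixed point, so $W_{U_p,U_{p_n}}$ has no fixed point.

For $w\in X_0$, the evaluation of $W_{U_p,U_p}w$ makes finitely many queries, none at $p$. For large $n$ they all lie outside $B_n(p)$, where $U_{p_n}=U_p$. Hence $W_{U_p,U_{p_n}}w=W_{U_p,U_p}w$ for large $n$. By Lemma 3(iii), the nonempty set $\operatorname{Fix}(W_{U_p,U_p})$ is not a singleton. □

*Proof of Theorem 8.* The first assertion is Lemma 7. For the second, suppose that $m\le d$. We shall produce a fixed point whose evaluation never queries a solution.

*Step 1. Fixed points in a common hyperplane.* For each $p$ as in Lemma 10, the set $\operatorname{Fix}(W_{U_p,U_p})$ contains a nondegenerate segment. It therefore contains a point $w_p$ with at least one rational coordinate. Let $Z_p$ be the finite set of points other than $p$ queried in evaluating $W_{U_p,U_p}w_p$. Choose $n$ with $Z_p\cap B_n(p)=\emptyset$.

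There are countably many possibilities for the index and value of the rational coordinate, for $n$, and for $c_n(p)$. Hence all four are constant on some nonnull set $\Pi$ of parameters. In particular, the points $w_p$, $p\in\Pi$, lie in one hyperplane of $\mathbb R^m$.

Write $c=c_n(p)$, $r=r_n$, and $G=U_{p,n}$, which do not depend on $p\in\Pi$. Identical answers give identical outputs. Therefore, for $p\in\Pi$ and $U\in\mathcal N$,
$$Up=p\ \text{ and }\ U|_{Z_p}=G|_{Z_p}\quad\Longrightarrow\quad W_{U,U}w_p=w_p.\tag{13}$$

*Step 2. A simplex missed by the queries.* Let $L\subseteq\mathbb R^m$ be an affine subspace of least dimension $k$ such that $\Pi_L=\{p\in\Pi:w_p\in L\}$ is nonnull. Step 1 gives
$$k\le m-1\le d-1.\tag{14}$$
Call $v\in L$ *essential* if $\{p\in\Pi_L:\|w_p-v\|<\varepsilon\}$ is nonnull for every $\varepsilon>0$. The inessential points are covered by countably many balls whose preimages in $\Pi_L$ are null. Thus $w_p$ is essential for all $p\in\Pi_L$ outside a null set. By minimality, the essential points affinely span $L$.

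Choose affinely independent essential points $v_0,\dots,v_k$, and let $\bar w$ be their barycentre. Since $X$ is closed and convex, $\bar w\in X$. Fix $\varepsilon>0$ so small that $\bar w\in\operatorname{conv}\{v_0',\dots,v_k'\}$ whenever $v_i'\in L$ and $\|v_i'-v_i\|<\varepsilon$ for all $i$.

Now select $p_0,\dots,p_k\in\Pi_L$ successively so that
$$\|w_{p_i}-v_i\|<\varepsilon,\qquad p_i\notin\bigcup_{z\in Q(\bar w)}\operatorname{aff}\{z,p_0,\dots,p_{i-1}\}.\tag{15}$$
This is possible because, by (14), the excluded set is a countable union of proper affine subspaces of $\mathbb R^d$, hence null. For each $z\in Q(\bar w)$, the points $z,p_0,\dots,p_k$ are then affinely independent. With $K=\operatorname{conv}\{p_0,\dots,p_k\}$, we obtain
$$\bar w\in\operatorname{conv}\{w_{p_0},\dots,w_{p_k}\},\qquad K\cap Q(\bar w)=\emptyset.\tag{16}$$

*Step 3. One mapping that fixes the simplex.* Let $Z=\bigcup_iZ_{p_i}$. Define $Up_i=p_i$ and $Uz=Gz$ for $z\in Z$. Every $z\in Z$ satisfies $\|z-c\|\ge r$. Using $Gc=c$ and (12), we get
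$$\|Gz-p_i\|\le\frac14\|z-c\|+\frac r8<\|z-c\|-\frac r8\le\|z-p_i\|.\tag{17}$$
Since $G$ is $1/4$-Lipschitz, $U$ satisfies the hypotheses of Lemma 4 on $Z\cup\{p_0,\dots,p_k\}$. Its values lie in the interior of $\mathbb B$. It fixes no point of $Z$, because $c$ is the only fixed point of $G$.

Extend $U$ to the points of $Q(\bar w)\setminus Z$ one at a time. By (16), Lemma 4 applies at each new point $z$. As (6) is an open condition, we may take $Uz$ rational, different from $z$, and in the interior of $\mathbb B$. The hypotheses of Lemma 4 persist after this choice. When all these points have been treated, extend $U$ to a member of $\mathcal N$ by Lemma 2.

By (13), $W_{U,U}$ fixes every $w_{p_i}$. Lemma 3(i) and (16) give
$$W_{U,U}\bar w=\bar w.\tag{18}$$

*Step 4. Removing the solution.* The values of $U$ on $Q(\bar w)$ are tame. By induction, the finite set $D$ of points queried in (18) is contained in $Q(\bar w)$. By Step 3, $U|_D$ has Lipschitz constant less than $1$ and has no fixed point.

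Extend $U|_D$ to a strict contraction $U'\in\mathcal N$. Its unique fixed point $p'$ lies outside $D$, and $\|p'-Uz\|<\|p'-z\|$ for $z\in D$. Choose $p''\in\mathbb B\setminus\{p'\}$ so close to $p'$ that $\|p''-Uz\|<\|p'-z\|$ for $z\in D$. Lemma 2 gives $V'\in\mathcal N$ with $V'|_D=U|_D$ and $V'p'=p''$.

The pair $(U',V')$ has no common fixed point. It gives the same answers as $(U,U)$ in (18), so $W_{U',V'}\bar w=\bar w$. This contradicts (8). □

Unlike the usual splitting operators, (9) contains a nonlinear operation. We show that this cannot be avoided. For $C=\mathscr H$, call a rule on $X=\mathscr H^m$ *linear* if the number, types, and resolvent parameters of its queries are fixed, and every query point and output component is a fixed real linear combination of $w_1,\dots,w_m$ and earlier answers.

**Theorem 11.** *If $C=\mathscr H\ne\{0\}$, then no linear rule on $\mathscr H^m$, for any finite $m$, is an exact encoding.*

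*Proof.* Suppose that one is. For nonexpansive $U,V:\mathscr H\to\mathscr H$, take $F=0$, $S=U$, and $A=(I-V)/(2\nu)$. Since $S_\lambda=I$, the rule has the form
$$z_j=a_j^{\mathsf T}w+\sum_{l<j}b_{jl}y_l,\qquad y_j=\begin{cases}Uz_j,&j\in J,\\Vz_j,&j\notin J,\end{cases}\qquad Ww=Mw+\sum_jg_j\otimes y_j.\tag{19}$$
Here $a_j,g_j\in\mathbb R^m$, $M$ is a real matrix, and $\xi\otimes y=(\xi_1y,\dots,\xi_my)$. Taking $U=V=0$ gives $\|M\|\le1$. Consequently
$$\ker(I-M)=\ker(I-M^{\mathsf T})=\operatorname{ran}(I-M)^\perp.\tag{20}$$
Fix $\xi$ in this subspace and set $\gamma_j=\xi^{\mathsf T}g_j$.

We claim that if $U,V$ have a common fixed point and vanish outside a bounded set, then every evaluation (19) satisfies
$$\sum_j\gamma_jy_j=0.\tag{21}$$
Let $w^*\in\operatorname{Fix}(W)$ and $\eta=\xi\otimes e$ with $e\ne0$. Compare the evaluations at $w^*\pm s\eta$ for large $s$. The answers are bounded, so a query with $a_j^{\mathsf T}\xi\ne0$ returns $0$ in both evaluations. By induction, every other query also returns the same value in both.

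Hence $I-W$ has the same value at these two points. By Lemma 3(i), this value is $(I-W)w^*=0$, and so $W$ fixes $w^*+\mathbb R\eta$. Lemma 3(ii) and (20) give $\langle\sum_j\gamma_jy_j,e\rangle=0$ for every input $w$. Since $e$ is arbitrary, (21) follows.

Next fix $p\ne0$ and run (19) at $w=0$ with $U=V=(1-\varepsilon)I+\varepsilon p$. All $z_j$ tend to $0$ as $\varepsilon\to0$, so we can fix $\varepsilon\in(0,1)$ with $z_j\ne p$ for every $j$. For $h,h'\in\mathscr H$, put
$$y_j'=y_j+h\ \ (j\in J),\qquad y_j'=y_j+h'\ \ (j\notin J),\qquad z_j'=\sum_{l<j}b_{jl}y_l'.$$
If $h,h'$ are small enough, then $\|y_j'-p\|\le\|z_j'-p\|$ for all $j$. Moreover, for $j,l$ both in $J$ or both outside $J$,
$$\|y_j'-y_l'\|=(1-\varepsilon)\|z_j-z_l\|\le\|z_j'-z_l'\|.$$
By Lemma 2, the primed values are the evaluation at $w=0$ for a pair of nonexpansive mappings that fix $p$ and vanish outside a large ball. Thus $\sum_j\gamma_jy_j'=0$ for all small $h,h'$. It follows that $\sum_{j\in J}\gamma_j=\sum_{j\notin J}\gamma_j=0$.

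As $\xi$ was arbitrary, (20) shows that $\sum_{j\in J}g_j$ and $\sum_{j\notin J}g_j$ belong to $\operatorname{ran}(I-M)$. Hence $W$ has a fixed point whenever $U$ and $V$ are constant. Two different constants contradict (8). □

In infinite dimension $\mathscr H\times\mathbb R$ is isometric to $\mathscr H$, so counting dimensions does not detect the extra variable. It is still needed in the following sense.

**Theorem 12.** *Let $C=X=\mathscr H\ne\{0\}$ and let $q\ge1$ be an integer. No exact encoding that uses at most $q$ queries per evaluation satisfies $\operatorname{Fix}(W)=\Omega$ for all data.*

*Proof.* By Theorem 8 we may assume $\dim\mathscr H=\infty$. Suppose that such an encoding exists, and identify a subspace $E$ of dimension $d=2q$ with $\mathbb R^d$. For nonexpansive $U,V:E\to E$, take
$$F=0,\qquad S=UP_E+(I-P_E),\qquad A=\frac1{2\nu}(I-V)P_E.$$
Then $\Omega=(\operatorname{Fix}(U)\cap\operatorname{Fix}(V))+E^\perp$. By Lemma 3(ii),
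$$\operatorname{Fix}(U)\cap\operatorname{Fix}(V)\ne\emptyset\quad\Longrightarrow\quad W_{U,V}(E)\subseteq E.\tag{22}$$

Each query again requires $U,V$ at only one point of $E$. Let $Q=\{z_1,z_2,\dots\}\subset E$ be a countably infinite set containing every such point that can arise from $w\in\mathbb Q^d$ and rational earlier values of $U,V$. Fix $p\in E\setminus Q$. Call $(U,V)$ *generic* if both mappings are $1/2$-Lipschitz and rational on $Q$, and any $d$ members of the family $(z-Uz,\ z-Vz)_{z\in Q}$ are linearly independent.

Suppose these requirements hold on $\{p,z_1,\dots,z_n\}$, with Lipschitz constants less than $1/2$. By Lemma 2, the values at $z_{n+1}$ that keep the constants below $1/2$ form nonempty open sets. Choose $Uz_{n+1}$ and then $Vz_{n+1}$ rational in these sets, avoiding the finitely many proper affine subspaces that would destroy independence. Continuing and then applying Lemma 2 produces a generic pair.

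Starting with $Up=Vp=p$, we obtain a generic pair $(U,V)$. For each $n$, restart from its $n$th stage after moving $Vp$ slightly. This gives a generic pair $(U_n,V_n)$ that agrees with $(U,V)$ on $z_1,\dots,z_n$ and satisfies $U_np=p\ne V_np$. It has no common fixed point. Put $W=W_{U,V}$ and $W_n=W_{U_n,V_n}$.

We show that $W_n(E)\subseteq E$. For $w\in\mathbb Q^d$, the evaluation of $W_nw$ queries a set $D\subset Q$ of at most $q$ points. The equations
$$2\langle z-Rz,p'\rangle=\|z\|^2-\|Rz\|^2,\qquad z\in D,\ R\in\{U_n,V_n\},$$
are linearly independent, so they have a solution $p'\in E$. They say that $\|Rz-p'\|=\|z-p'\|$. Hence $U_n|_D$ and $V_n|_D$ have nonexpansive extensions that fix $p'$. These extensions give the same answers, so (22) yields $W_nw\in E$. By continuity, $W_n(E)\subseteq E$.

Finally, $W(E)\subseteq E$ and $\operatorname{Fix}(W|_E)=\{p\}$. For each $w\in\mathbb Q^d$ we have $W_nw=Ww$ for large $n$. Lemma 3(iii) gives a fixed point of some $W_n$, contradicting (8). □

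## 4. Applications

We first return to algorithm (3). If $S$ is constant, $(x_n)$ converges whether or not (2) has a solution. Carrying the extra variable of (9) along removes this ambiguity and needs no additional query.

**Corollary 13.** *Let $(F,A,S)$ be as in (2), and let $(x_n)$ be generated by (3) under conditions (4). Given $t_0\ge0$, set*
$$t_{n+1}=\beta_nt_n+(1-\beta_n)(1-\alpha_n)\sqrt{t_n^2+\kappa_{\lambda_n}\|x_n-T_{\lambda_n}x_n\|^2}.\tag{23}$$
*If $\Omega\ne\emptyset$, then $(x_n,t_n)$ converges strongly to $(P_\Omega u,0)$. If $\Omega=\emptyset$, then $(x_n,t_n)$ is unbounded.*

*Proof.* Put $\mu_n=1-\beta_n$ and $\rho_n=\|x_n-T_{\lambda_n}x_n\|$, and let $\tau_n$ be the square root in (23).

Suppose that $\Omega\ne\emptyset$, and let $x^*=P_\Omega u$. By [2, Theorem 6], $x_n\to x^*$, and hence $y_n\to x^*$. Set $s_n=\|x_n-x^*\|^2+t_n^2$. Inequality (5) gives $\|T_{\lambda_n}x_n-x^*\|^2+\tau_n^2\le s_n$. Also,
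$$\|y_n-x^*\|^2\le(1-\alpha_n)\|T_{\lambda_n}x_n-x^*\|^2+2\alpha_n\langle u-x^*,y_n-x^*\rangle.$$
By convexity,
$$s_{n+1}\le(1-\alpha_n\mu_n)s_n+2\alpha_n\mu_n\langle u-x^*,y_n-x^*\rangle,$$
and Lemma 5 yields $s_n\to0$.

Conversely, suppose that $(x_n,t_n)$ is bounded. Since $\rho_n\le2\|x_n-T_bx_n\|$, the sequences $(\rho_n)$, $(\tau_n)$, and $(y_n)$ are bounded. From $\tau_n^2-t_n^2\ge\kappa_b\rho_n^2$ we obtain constants $\varepsilon,M>0$ with
$$t_{n+1}-t_n=\mu_n(\tau_n-t_n-\alpha_n\tau_n)\ge\varepsilon\rho_n^2-M\alpha_n.$$
Thus the Cesàro means of $\rho_n^2$ tend to zero, and so do those of $\rho_n$ and $\|y_n-x_n\|$.

Let $\bar x\in C$ be a weak cluster point of the averages $\sum_{n<N}\mu_nx_n/\sum_{n<N}\mu_n$. For $R\in\{S,T_a\}$, the function $\ell_R(x)=\|x-R\bar x\|^2-\|x-\bar x\|^2$ is continuous and affine. After enlarging $M$, Lemma 1(iii) and (3) give
$$\ell_{T_a}(x_n)\le M\rho_n,\qquad\mu_n\ell_S(x_n)\le\|x_n-S\bar x\|^2-\|x_{n+1}-S\bar x\|^2+M\|y_n-x_n\|.$$
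Averaging, and using $\inf\mu_n>0$, we find $\ell_R(\bar x)\le0$ for both mappings. Hence $S\bar x=T_a\bar x=\bar x$, that is, $\bar x\in\Omega$. □

Next consider the problem of finding a common fixed point of nonexpansive mappings $R_1,\dots,R_N:C\to C$. Exact encodings are defined as before, with queries requesting values of the $R_i$.

**Corollary 14.** *If $N\ge2$ and $1\le\dim C<\infty$, the least dimension of an exact encoding of this problem is $\dim C+1$, independently of $N$.*

*Proof.* For $(x,t)\in C\times[0,\infty)$, set $x^0=x$ and $x^i=(x^{i-1}+R_ix^{i-1})/2$, and define
$$W(x,t)=\Big(x^N,\ \Big(t^2+\sum_{i=1}^N\|x^i-x^{i-1}\|^2\Big)^{1/2}\Big).\tag{24}$$
Each $(I+R_i)/2$ satisfies (5) with $\kappa_\lambda$ replaced by $1$. Adding these inequalities and arguing as in Lemma 7 shows that $W$ is nonexpansive, with fixed point set $\big(\bigcap_i\operatorname{Fix}(R_i)\big)\times[0,\infty)$.

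For the lower bound, replace (10) by $R_1=UP_E$ and $R_2=\dots=R_N=VP_E$. The proof of Theorem 8 uses only the induced mappings $W_{U,V}$, so it applies unchanged. □

*Remark 15.* For projections onto $N$ closed convex subsets of $\mathbb R^d$, formula (24) encodes feasibility exactly with $d+1$ real unknowns. A frugal resolvent splitting for general sums, applied to the normal cones, uses at least $(N-1)d$ [5]. Our lower bound is not claimed for projections: for two sets, the Douglas–Rachford operator is already exact on $\mathbb R^d$. We also do not know whether the bound $q$ can be dropped from Theorem 12 in infinite dimension.
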